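\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\del}{\delta}
\newcommand{\ve}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\ka}{\kappa}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\p}{\partial}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\cip}{\stackrel{p}{\to}}
\newcommand{\cil}{\stackrel{\mathcal{L}}{\to}}
\newcommand{\bmu}{\bar{\mu}_n}
\newcommand{\nes}{\hat{\nu}_n}
\newcommand{\nec}{\hat{\nu}^{\circ}_n}
\newcommand{\hh}{\hat{\mathbb{H}}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

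\begin{frontmatter}

\title{Nonparametric inference on the Feller condition for ergodic square-root diffusion under arbitrary sampling frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a diffusion with a square-root degeneracy can reach zero is decided by its Feller index $\nu$.
Inference on $\nu$ from $n$ observations with step $h$ is studied when both coefficients are unknown $s$-H\"older functions, assuming only $h\le 1$ and $nh\to\infty$.
The minimax rate is determined for every $\nu>0$ and is attained by closed-form estimators.
For testing whether zero is attainable, the exact asymptotic minimax power is found when $nh^{2s+1}\to0$.
It equals the power of the Neyman--Pearson test of criticality for a Feller branching diffusion observed over a time interval of length $(2s)^{-1}\log\{1/(nh^{2s+1})\}$, and an explicit test attains it.
For coarser sampling, the optimal separation rate is $n^{-s/(2s+1)}$.
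\end{abstract}

\begin{keyword}
CIR process\sep Feller condition\sep Minimax rate\sep Power envelope\sep Ray--Knight theorem
\end{keyword}

\end{frontmatter}


\section{Introduction}

\subsection{Objective}

Let $X$ be a stationary nonnegative solution of
\begin{equation}
	dX_t=b(X_t)dt+\sqrt{X_t\,a(X_t)}\,dw_t,
	\label{model}
\end{equation}
where $w$ is a standard Wiener process, and $b$ and $a$ are unknown functions which are positive at the origin and $s$-H\"older near it.
The choice $b(x)=\al-\beta x$, $a(x)=\gam$ gives the Cox--Ingersoll--Ross (CIR) model \cite{Fel51,CIR85}.
The process reaches zero if and only if its \textit{Feller index}
\begin{equation*}
	\nu:=2b(0)/a(0)
\end{equation*}
is less than $1$.
We ask how well $\nu$ can be estimated, and how well the attainability of zero can be tested, from $(X_{t_j})_{j=0}^n$ with $t_j=jh$.
The step $h=h_n\in(0,1]$ is subject only to $T:=nh\to\infty$.

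Related work falls into three groups.
\begin{itemize}
	\item For the \textit{continuously} observed CIR model, the maximum-likelihood estimator was studied in \cite{Ove98,AlaKeb12,AlaKeb13}. At $\nu=1$ the estimator of $\al$ has rate $T$ and a non-Gaussian limit.
	\item For the \textit{discretely} observed CIR model, \cite{OveRyd97} treated fixed $h$. For $h\to0$, Cheng, Hufnagel and Masuda \cite{CHM24} obtained explicit asymptotically normal estimators, with no condition on the speed of $h$, when $\nu>5$. Local asymptotic normality for the drift was proved for $\nu>(11+\sqrt{89})/2$ in \cite{AKT20}, and recently for $\nu>1$ in \cite{Nin26}.
	\item \textit{Nonparametric} rates for the coefficients are known at high frequency \cite{CGR07}, at low frequency \cite{GHR04}, and for a single estimator in both regimes \cite{Cho18}. They concern regions where the diffusion coefficient does not vanish.
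\end{itemize}
Much of the parametric theory thus rests on a lower bound for $\nu$.
One can check such a bound with fitted CIR parameters, but doing so extrapolates the affine form from the bulk of the data to the origin, which is the only point that matters for $\nu$.
We are not aware of an optimality theory that avoids this extrapolation.

Our first result (Theorem \ref{thm_rate}, completed by Corollary \ref{cor_explicit}) is the minimax rate of estimation. For fixed $\nu$ it is
\begin{equation}
	n^{-\frac{s}{2s+\nu}}+
	\begin{cases}
		T^{-\frac{s}{2s+\nu-1}}, & \nu>1,\\[1mm]
		\big\{T\log\big(2+\frac{1}{nh^{2s+1}}\big)\big\}^{-1/2}+T^{-1}, & \nu=1,\\[1mm]
		(nh^{\nu})^{-1/2}, & \nu<1.
	\end{cases}
	\label{rates}
\end{equation}
The first term is the rate of Hall and Welsh \cite{HalWel84} for the index of regular variation of an independent sample; see also \cite{Dre01}.
The second term comes from the dynamics, and it changes form exactly at the Feller threshold.

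Our second result (Theorem \ref{thm_test}) is exact, constants included. Suppose that
\begin{equation*}
	\Lam:=\frac{1}{2s}\log\frac{1}{nh^{2s+1}}\to\infty.
\end{equation*}
Then testing whether zero is attainable is asymptotically just as hard as testing $\eta=0$ in the Feller branching diffusion
\begin{equation}
	dZ_v=-\eta Z_v\,dv+\sqrt{Z_v}\,dB_v,\qquad Z_0=z,\qquad 0\le v\le\Lam,
	\label{branch}
\end{equation}
where $\eta=\nu-1$, $z=\ka T$, and $\ka$ is the constant defined in \eqref{kappa}.
The process $Z$ is essentially the occupation density of $X$ on a logarithmic scale.
Levels below $h$ are hidden by the sampling, and levels above $T^{-1/(2s)}$ are confounded by the unknown coefficients; $\Lam$ is the logarithmic length of what remains.
The best power is Gaussian when $\log(1/h)=o(T)$, and non-Gaussian for faster sampling.

Section \ref{sec_est} deals with estimation and Section \ref{sec_test} with testing. Section \ref{sec_num} evaluates the power formulas.

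\subsection{Preliminaries}

Fix $s>0$ and $K>1$, and let $\ell:=\lceil s\rceil-1$.
Write $\|f\|_s$ for the sum of the supremum norms of $f,\dots,f^{(\ell)}$ and the $(s-\ell)$-H\"older seminorm of $f^{(\ell)}$, all taken on $[0,1]$.
For continuous functions $b$ and $a>0$ on $[0,\infty)$, put
\begin{equation*}
	\lam(x):=C\exp\left(\int_1^x\frac{2b(y)}{y\,a(y)}dy\right),\qquad \pi(x):=\frac{2\lam(x)}{x\,a(x)}.
\end{equation*}
The parameter space $\Theta$ consists of the pairs $\theta=(b,a)$ for which $\int_1^\infty dx/\lam(x)=\infty$, the constant $C$ can be and is chosen to make $\pi$ a probability density, and
\begin{gather}
	\|a\|_s\vee\|b\|_s\le K,\qquad b(0)\wedge\min_{[0,1]}a\ge 1/K,
	\label{A1}\\
	\pi([0,1])\ge 1/K,\qquad \int_1^\infty\frac{\pi([x,\infty))^2}{\lam(x)}dx\le K.
	\label{A2}
\end{gather}
Here $\pi$ also denotes the measure, and $\pi(g):=\int g\,\pi\,dx$.
Condition \eqref{A2} controls the mean and the variance of the time spent in $[0,1]$; no smoothness is required outside this interval.
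We call a CIR model with $\al,\beta,\gam>0$ \textit{interior} if it satisfies \eqref{A1} and \eqref{A2} strictly. Any such CIR model is interior once $K$ is large.

Under $\pr_\theta$, the process $X$ is the stationary diffusion with scale density $1/\lam$ and invariant law $\pi$, instantaneously reflected at zero if it gets there.
It solves \eqref{model} and is reversible, with generator $\mca f=(\lam f')'/\pi$.
We write $\pr^n_\theta$ for the law of the sample and $\|\cdot\|$ for the total variation distance.

Taylor expansions of $2b/a$ and $\log a$ give, uniformly in $\theta\in\Theta$ and $x\in(0,1]$,
\begin{equation}
	\pi(x)=\pi_0(x)e^{O(x^s)},\qquad \pi_0(x):=x^{\nu-1}e^{Q(x)},
	\label{pi0}
\end{equation}
where $Q$ is a polynomial of degree at most $\ell$ with bounded coefficients.
Hence $\pi(x)\asymp x^{\nu-1}$ and $\lam(x)\asymp x^\nu$ on $(0,1]$, and Feller's test shows that zero is attainable exactly when $\nu<1$. Let
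\begin{equation}
	\ka=\ka(\theta):=\frac{a(0)}{4}\lim_{x\downarrow0}x^{1-\nu}\pi(x).
	\label{kappa}
\end{equation}
Both $\nu$ and $\ka$ are bounded away from $0$ and $\infty$ on $\Theta$. For the CIR model with $\nu=1$ we have $\ka=\beta/2$.

The constants in $\lesssim$ and $\asymp$ do not depend on $n$, $h$, the bandwidth, or $\theta\in\Theta$.
Limits and stochastic orders are taken under $\pr_{\theta_n}$ along a sequence $\theta_n\in\Theta$, and the dependence of $\nu,\ka,\pi,\dots$ on $n$ is suppressed.
A statement valid along all such sequences is uniform over $\Theta$. Finally, let
\begin{equation*}
	\mu_n(g):=\frac1n\sum_{j=1}^n g(X_{t_{j-1}}),\qquad \bmu(g):=\frac1T\int_0^Tg(X_t)dt.
\end{equation*}
The following bounds are standard for reversible processes; for the second one see also \cite{AltCho18}.

\begin{lemma}
	\label{lem_var}
	Let $g\in L^2(\pi)$ vanish outside $[0,1]$, and let $G(x):=\int_0^xg\,\pi\,dy$. Then
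	\begin{equation*}
		\var\,\bmu(g)\lesssim\frac1T\left(\int_0^1G(x)^2x^{-\nu}dx+G(1)^2\right),\qquad
		\E\{\mu_n(g)-\bmu(g)\}^2\le\frac{6\pi(g^2)}{n}.
	\end{equation*}
\end{lemma}

\begin{proof}
	By the spectral theorem, the covariance of $g(X_0)$ and $g(X_t)$ is $\int e^{-\xi t}\varsigma(d\xi)$ for a measure $\varsigma$ on $(0,\infty)$ of mass at most $\pi(g^2)$.
	Let $\bar g:=g-\pi(g)$ and $\bar G(x):=\int_0^x\bar g\,\pi\,dy$. Then
	\begin{equation*}
		T\,\var\,\bmu(g)\le2\int\frac{\varsigma(d\xi)}{\xi}
		=2\sup_f\left\{2\pi(\bar gf)-\int\lam f'^2dx\right\}\le2\int_0^\infty\frac{\bar G^2}{\lam}dx.
	\end{equation*}
	We have $\bar G(x)=G(x)-G(1)\pi([0,x])$, which equals $G(1)\pi([x,\infty))$ for $x\ge1$. The first bound follows from \eqref{A2} and \eqref{pi0}.

	The centered stationary sequence $g(X_{t_{j-1}})-h^{-1}\int_{t_{j-1}}^{t_j}g(X_t)dt$ has variance at most $4\pi(g^2)$. Its covariance at lag $i\ge1$ is
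	\begin{equation*}
		\int e^{-\xi ih}\left(1-\frac1h\int_0^he^{\xi t}dt\right)\left(1-\frac1h\int_0^he^{-\xi t}dt\right)\varsigma(d\xi).
	\end{equation*}
	The integrand is at most $e^{-\xi(i-1)h}(1-e^{-\xi h})$ in absolute value, and these bounds sum to $1$ over $i$. This gives the second bound.
\end{proof}


\section{Local estimation of the Feller index}
\label{sec_est}

An observation at level $x$ will turn out to carry information of order $h/(x+h)$ about $\nu$. Accordingly, let
\begin{equation*}
	J_\nu(\del):=\int_0^\del\frac{x^{\nu-1}}{x+h}dx,
\end{equation*}
and define $\del_n=\del_n(\nu)$ and the rate $\rho_n(\nu)$ by
\begin{equation}
	T\del_n^{2s}J_\nu(\del_n)=1,\qquad \rho_n(\nu):=\del_n^s.
	\label{rho}
\end{equation}
We have $\del_n\lesssim T^{-1/(2s+\nu)}\to0$ and
\begin{equation}
	1\le J_\nu(A\del)/J_\nu(\del)\le A^\nu,\qquad A\ge1.
	\label{growth}
\end{equation}
For fixed $\nu$, the order of $J_\nu(\del)$ is $\del^\nu/(\del+h)$ if $\nu>1$ and $(\del\wedge h)^\nu/h$ if $\nu<1$, while $J_1(\del)=\log(1+\del/h)$.
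Thus $\rho_n(\nu)$ has the order \eqref{rates}, apart from the term $T^{-1}$, which will arise in Section \ref{sec_test}.

\subsection{Explicit estimator}

For a bandwidth $\del\in(0,1]$ let
\begin{equation*}
	k(x)=k^\del(x):=\frac{(1-x/\del)_+}{x+h},\qquad U(x):=\big(1,x/\del,\dots,(x/\del)^\ell\big)^\top,
\end{equation*}
and define
\begin{equation}
	\hat\Gamma:=\mu_n(kUU^\top),\qquad
	\hat\nu(\del):=-(1,0,\dots,0)\,\hat\Gamma^{-1}\mu_n\big(x(kU)'\big).
	\label{estimator}
\end{equation}
If $\hat\Gamma$ is singular, all statistics built from it are set to $0$.
For $s\le1$ the estimator is simply $-\mu_n(xk')/\mu_n(k)$. Our final estimator is
\begin{equation*}
	\nes:=\hat\nu(\hat\del),\qquad
	\hat\del:=\max\big\{\del\in\{1,2^{-1},2^{-2},\dots\}:\ T\del^{2s}\mu_n(k^\del)\le1\big\}.
\end{equation*}
It needs no numerical optimization and does not use the order of the observations.

Formula \eqref{estimator} is a local polynomial version of score matching \cite{Hyv07}, or of the simple estimating functions of \cite{HanSch95,Kes00}; localized test functions appear in \cite{CHLS97}.
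The bandwidth rule is of the kind used for regression with a degenerate design \cite{Gai05}.
It is the factor $1/(x+h)$ which makes one formula work at all frequencies and on both sides of $\nu=1$.

Write $J:=J_\nu(\del)$ and $J_*:=\del^\nu/(\del+h)$. Then $J_*\lesssim J$, and $\pi(k)\asymp J$ by \eqref{growth}. Also let
\begin{equation*}
	m(y):=\min\left\{\frac1{|\nu-1|},\ \log\frac2y\right\},\qquad
	e(\del,y):=\frac{1}{n\del^\nu}+\frac{m(y)}{T\del^{(\nu-1)_+}}.
\end{equation*}

\begin{lemma}
	\label{lem_conc}
	Let $\mu$ be $\mu_n$ or $\bmu$.
	\begin{enumerate}
		\item If $|g|\le I_{[0,\del]}$, then $\var\,\mu(g)\lesssim\del^{2\nu}e(\del,\del)$.
		\item $\var\,\mu(k)\lesssim J^2e(\del,\del\wedge h)$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	We use Lemma \ref{lem_var} and the bound $\int_y^2x^{-\nu}dx\lesssim y^{-(\nu-1)_+}m(y)$ for $y\le1$.
	In the first case, $\pi(g^2)\lesssim\del^\nu$ and $|G(x)|\lesssim(x\wedge\del)^\nu$. The bracket in Lemma \ref{lem_var} is therefore $\lesssim\del^{2\nu}\int_\del^2x^{-\nu}dx$, which proves the claim.

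	If $\del\le h$, the second claim follows from the first, since $k\le1/h$ and $J\asymp\del^\nu/h$.
	Let $h<\del$. Then $\pi(k^2)/n\lesssim J/T\lesssim J^2\del^{1-\nu}/T$.
	Moreover $G(x)\lesssim J_\nu(x\wedge\del)$, so the bracket is
	\begin{equation*}
		\lesssim\int_0^2J_\nu(x\wedge\del)^2x^{-\nu}dx\lesssim\int_h^2J_\nu(x\wedge\del)^2x^{-\nu}dx;
	\end{equation*}
	here we used that $[0,h]$ and $[h,2h]$ both contribute an amount of order $h^{\nu-1}$.
	For $\nu\le1$ the last integral is $\lesssim J^2m(h)$.
	For $\nu>1$, a change of variables gives $J_\nu(x)\le(x/\del)^{\nu-1}J$ for $x\le\del$. The integral is then at most
	\begin{equation*}
		J^2\left(\del^{1-\nu}\int_{h/\del}^1y^{\nu-2}dy+\int_\del^2x^{-\nu}dx\right)\lesssim J^2\del^{1-\nu}m(h).\qedhere
	\end{equation*}
\end{proof}

With $Q$ and $\pi_0$ from \eqref{pi0}, put
\begin{equation*}
	k_i:=(x/\del)^ik,\qquad g_i:=xk_i'+(\nu+xQ')k_i,\qquad
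	\tilde g_i:=g_i\frac{\pi_0}{\pi}=\frac{(xk_i\pi_0)'}{\pi}.
\end{equation*}
Let $\hat D$ be the reciprocal of the upper left entry of $\hat\Gamma^{-1}$.

\begin{lemma}
	\label{lem_exp}
	We have
	\begin{equation}
		\E\,\mu_n(\tilde g_0)^2\lesssim\frac JT,\qquad
		\pi(|g_0-\tilde g_0|)\lesssim\int_0^\del\frac{x^{s+\nu-1}}{x+h}dx\le\del^sJ.
		\label{score}
	\end{equation}
	If the nonrandom bandwidths satisfy $e(\del,\del)\to0$, then $\hat\Gamma$ is invertible with probability tending to one, and
	\begin{gather}
		\hat D=\mu_n(k)+O_p(J_*),\qquad \mu_n(k)/\hat D=O_p(1),
		\label{Dhat}\\
		\hat D\{\hat\nu(\del)-\nu\}=-\mu_n(g_0)+O_p\big(\sqrt{J_*/T}+\del^sJ_*\big).
		\label{expansion}
	\end{gather}
\end{lemma}

\begin{proof}
	We have $|g_i|\lesssim(x/\del)^i(x+h)^{-1}I_{[0,\del]}$. The primitive $xk_i\pi_0$ of $\tilde g_i\pi$ vanishes at $0$ and on $[\del,1]$, so $\pi(\tilde g_i)=0$. Lemma \ref{lem_var} and \eqref{pi0} give
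	\begin{align*}
		\E\,\mu_n(\tilde g_i)^2&\lesssim\frac1T\int_0^\del\Big(\frac x\del\Big)^{2i}\frac{x^\nu+hx^{\nu-1}}{(x+h)^2}dx,\\
		\pi(|g_i-\tilde g_i|)&\lesssim\int_0^\del\Big(\frac x\del\Big)^{i}\frac{x^{s+\nu-1}}{x+h}dx.
	\end{align*}
	The case $i=0$ is \eqref{score}. Since $(x/\del)/(x+h)\le1/(\del+h)$ on $[0,\del]$, we also obtain
	\begin{equation}
		\mu_n(g_i)=O_p\big(\sqrt{J_*/T}+\del^sJ_*\big),\qquad i\ge1.
		\label{gi}
	\end{equation}
	The same inequality and Lemma \ref{lem_conc}(1) show that $\pi(k_i)\lesssim J_*$ and $\mu_n(k_i)=\pi(k_i)+o_p(J_*)$ for $i\ge1$.

	Now $\hat\Gamma\ge\mu_n(k_1UU^\top)$. The smallest eigenvalue of $\pi(k_1UU^\top)$ is $\gtrsim J_*$, as one sees by integrating over $[\del/4,\del/2]$ only.
	With probability tending to one, the smallest eigenvalue of $\hat\Gamma$, and hence $\hat D$, is therefore $\gtrsim J_*$.
	Denote the indices $1,\dots,\ell$ by $*$. Then $\hat\Gamma_{0*}\hat\Gamma_{**}^{-1}=O_p(1)$ and $\hat D=\mu_n(k)-\hat\Gamma_{0*}\hat\Gamma_{**}^{-1}\hat\Gamma_{*0}$, which proves \eqref{Dhat}.

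	Finally, $\nu+xQ'=U^\top\vartheta$ for a vector $\vartheta$ with first entry $\nu$, and
	\begin{equation*}
		-\mu_n(x(kU)')-\hat\Gamma\vartheta=-(\mu_n(g_i))_{i=0}^\ell.
	\end{equation*}
	Block inversion gives $\hat D\{\hat\nu(\del)-\nu\}=-\mu_n(g_0)+\hat\Gamma_{0*}\hat\Gamma_{**}^{-1}\mu_n(g_*)$, and \eqref{expansion} follows from \eqref{gi}.
\end{proof}

\subsection{Information bound}

Fix a smooth nonincreasing function $\psi$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.
Let $\theta$ be a CIR model with index $\nu$. For $|\eta|\le\nu/2$ and $\del\in(0,1]$, let $\theta[\eta,\del]$ be the model with coefficients
\begin{equation*}
	\tilde b(x)=\al-\beta x+\frac{\gam\eta}{2}\psi(x/\del),\qquad a(x)=\gam.
\end{equation*}
Its index is $\nu+\eta$. Its invariant density is
\begin{equation}
	\tilde\pi(x)=\tilde C\,\pi(x)\exp\left(-\eta\int_{x/\del}^\infty\frac{\psi(y)}{y}dy\right),\qquad \tilde C=1+O(\eta).
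	\label{pitilde}
\end{equation}
Thus $\tilde\pi\asymp(x/\del)^\eta x^{\nu-1}$ on $(0,\del]$, $\tilde\pi=\tilde C\pi$ on $[\del,\infty)$, and $\|\tilde\pi-\pi\|\lesssim|\eta|$.
If $\theta$ lies in a small neighborhood of an interior CIR model and $|\eta|\del^{-s}$ is small enough, then $\theta[\eta,\del]\in\Theta$.

Girsanov's theorem does not measure the distance between the two samples correctly. It overstates the information at levels below $h$, and it fails altogether if zero is attainable.
Instead we switch from one dynamics to the other inside a sampling interval, and move the switching time.

\begin{lemma}
	\label{lem_info}
	Let $(\al,\beta,\gam)$ stay in a compact subset of $(0,\infty)^3$, and suppose that $\eta\ge0$ or $\del=h$.
	For each $\ve>0$ there is $c_\ve>0$, not depending on $n,h,\del,\eta$, such that
	\begin{equation*}
		\eta^2\{1+TJ_\nu(\del)\}\le c_\ve\quad\Longrightarrow\quad\big\|\pr^n_{\theta[\eta,\del]}-\pr^n_\theta\big\|\le\ve.
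	\end{equation*}
\end{lemma}

\begin{proof}
	Let $q_t$ and $\tilde q_t$ be the transition densities under $\theta$ and $\theta[\eta,\del]$; both are positive.
	In this proof $X$ has the law $\pr_{\theta[\eta,\del]}$, and $c\in(0,1)$ denotes small constants. We claim that
	\begin{equation}
		\iint\Big(\sqrt{\tilde q_h(x,y)}-\sqrt{q_h(x,y)}\Big)^2dy\,\tilde\pi(x)dx\lesssim\eta^2hJ_\nu(\del).
		\label{hell}
	\end{equation}
	This implies the lemma. Indeed, put $\xi_j:=\sqrt{q_h/\tilde q_h}\,(X_{t_{j-1}},X_{t_j})-1$. Given the past, $\xi_j$ and $-\xi_j^2/2$ have the same mean, and $\sum_j\E\xi_j^2\lesssim\eta^2TJ_\nu(\del)$.
	If $\eta^2\{1+TJ_\nu(\del)\}\to0$, then $\sum_j\xi_j$ and $\sum_j\xi_j^2$ tend to $0$ in probability. The likelihood ratio $(\pi/\tilde\pi)(X_0)\prod_j(1+\xi_j)^2$ then tends to $1$ in probability, so the total variation distance tends to $0$.

	\medskip\noindent
	\textit{Step 1: two facts about the kernels.}
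	Let $0<\tau\le1$, $\omega:=2\beta/\{\gam(e^{\beta\tau}-1)\}\asymp1/\tau$ and $\omega':=\omega e^{\beta\tau}$.
	A variable $Y$ with density $q_\tau(z,\cdot)$ is gamma distributed with shape $\nu+N$ and rate $\omega'$, where $N$ is Poisson with mean $\omega z$ \cite{CIR85}.
	Differentiating the Poisson weights gives two formulas for the score $\sigma_\tau:=\p_z\log q_\tau$:
	\begin{equation*}
		\sigma_\tau(z,Y)=\E\left(\frac Nz-\omega\,\Big|\,Y\right)=\omega\,\E\left(\frac{\omega'Y}{\nu+N}-1\,\Big|\,Y\right).
	\end{equation*}
	Using the first for $\omega z\ge1$ and the second for $\omega z<1$, we get
	\begin{equation}
		\big\{\E\,\sigma_\tau(z,Y)^4\big\}^{1/2}\lesssim\frac{1}{\tau(z+\tau)}.
		\label{sigma}
	\end{equation}
	Next, if $\eta\ge0$, then
	\begin{equation}
		\|\tilde q_t(z,\cdot)-\tilde q_t(z',\cdot)\|\le\frac{2|z-z'|}{\gam t},
		\label{coupling}
	\end{equation}
	and the case $\eta=0$ covers $q_t$. This follows from the usual branching coupling. Let $X'$ solve the equation from $z<z'$, and let
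	\begin{equation*}
		d\Delta_t=\{\tilde b(X'_t+\Delta_t)-\tilde b(X'_t)\}dt+\sqrt{\gam\Delta_t}\,dw'_t,\qquad\Delta_0=z'-z,
	\end{equation*}
	with an independent Wiener process $w'$. Then $X'+\Delta$ is a solution from $z'$.
	As $\tilde b$ is nonincreasing, the comparison theorem \cite[Theorem VI.1.1]{IkeWat89} bounds $\Delta$ by the driftless solution. The latter vanishes at time $t$ with probability $\exp\{-2\Delta_0/(\gam t)\}$.

	\medskip\noindent
	\textit{Step 2: interpolation.}
	For $0\le t<h$ put $\tau:=h-t$. Given $(X_r)_{r\le t}$, draw $Y$ from $q_\tau(X_t,\cdot)$, and let $p_t$ be the density of $(X_0,Y)$.
	Then $p_0=\tilde\pi q_h$, and $p_t$ converges weakly to $\tilde\pi\tilde q_h$ as $t\uparrow h$.
	For fixed $y>0$, the function $q_\tau(\cdot,y)$ is smooth with bounded derivatives, locally uniformly in $\tau>0$, and solves the backward equation of the CIR model.
	Applying It\^o's formula to $q_{h-t}(X_t,y)$, we find
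	\begin{equation*}
		\p_t\log p_t(X_0,Y)=\frac{\gam\eta}{2}R_t,\qquad R_t:=\E\big\{\psi(X_t/\del)\sigma_\tau(X_t,Y)\,\big|\,X_0,Y\big\}.
	\end{equation*}
	By Minkowski's inequality and the weak lower semicontinuity of the Hellinger distance, the square root of the left side of \eqref{hell} is at most $(\gam|\eta|/4)\int_0^h(\E R_t^2)^{1/2}dt$.
	Define the increasing function
	\begin{equation*}
		\mathcal J(\tau):=\int_0^\del\frac{\tau}{z+\tau}\tilde\pi(z)dz.
	\end{equation*}
	In both cases $\eta\ge0$ and $\del=h$ we have $\mathcal J(h)\lesssim hJ_\nu(\del)$. It remains to show that
	\begin{equation}
		\int_0^h(\E R_t^2)^{1/2}dt\lesssim\mathcal J(h)^{1/2}.
		\label{length}
	\end{equation}

	\medskip\noindent
	\textit{Step 3: the range $\tau\le\tau_0:=\del\wedge h$.}
	By Jensen's inequality and \eqref{sigma}, $\E R_t^2\lesssim\mathcal J(\tau)/\tau^2$. Split the integral $\mathcal J(\tau)$ at $z_0:=\sqrt{\tau\tau_0}$.
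	The lower part is at most $\tilde\pi([0,z_0])\lesssim(\tau/\tau_0)^{(\nu+\eta)/2}\mathcal J(\tau_0)$.
	For $z\ge z_0$ we have $\tau/(z+\tau)\le2(\tau/\tau_0)^{1/2}\tau_0/(z+\tau_0)$.
	Hence $\mathcal J(\tau)\lesssim(\tau/\tau_0)^c\mathcal J(h)$, and this range satisfies the bound \eqref{length}.

	\medskip\noindent
	\textit{Step 4: the range $\del<\tau\le h$.}
	This range occurs only if $\del<h$, so $\eta\ge0$. Here Jensen's inequality would lose a factor $\log(h/\del)$. We avoid the loss by showing that $(X_0,Y)$ rarely reveals the event $E:=\{X_t\le\del\}$.
	Let $W:=\pr(E\,|\,X_0,Y)$. Applying the Cauchy--Schwarz inequality twice, and then \eqref{sigma}, we get
	\begin{equation*}
		\E R_t^2\le\E\big\{WI_E\,\sigma_\tau(X_t,Y)^2\big\}\lesssim\tau^{-2}\,\pr(E)\,\E(W|E)^{1/2}.
	\end{equation*}
	Suppose that $t\ge\del$, and let $E':=\{X_t\le\del'\}$ with $\del':=\sqrt{\del(t\wedge\tau)}$.
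	By reversibility, given $X_t=z$ the variables $X_0$ and $Y$ are independent with densities $\tilde q_t(z,\cdot)$ and $q_\tau(z,\cdot)$.
	By \eqref{coupling}, the laws of $(X_0,Y)$ given $E$ and given $E'$ are at distance $\lesssim\del'/(t\wedge\tau)$.
	Also $\E(W|E')\le\pr(E)/\pr(E')\lesssim(\del/\del')^\nu$. Therefore
	\begin{equation*}
		\E(W|E)\lesssim\{\del/(t\wedge\tau)\}^{c},
	\end{equation*}
	and this is trivially true for $t<\del$ as well.
	Since $\pr(E)\le2\mathcal J(h)$ and
	\begin{equation*}
		\int_\del^h\frac1\tau\left(\frac{\del}{(h-\tau)\wedge\tau}\right)^{c/4}d\tau\lesssim1,
	\end{equation*}
	we obtain \eqref{length}.
\end{proof}

\subsection{Minimax rate}

Consider the condition
\begin{equation}
	m(h)=\min\big\{|\nu-1|^{-1},\ \log(2/h)\big\}=o(T).
	\label{regular}
\end{equation}
It holds along every sequence in $\Theta$ if $\log(1/h)=o(T)$, and it holds for every $h$ if $T|\nu-1|\to\infty$.
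The remaining case is settled in Corollary \ref{cor_explicit}(3).

\begin{theorem}
	\label{thm_rate}
	\begin{enumerate}
		\item Along every sequence in $\Theta$ satisfying \eqref{regular}, we have $\nes-\nu=O_p(\rho_n(\nu))$.
		\item Let $\theta_0$ be an interior CIR model with index $\nu_0$, and let $\ve>0$.
		There is $c>0$ such that, for all large $n$, some $\theta_n\in\Theta$ has the same diffusion coefficient as $\theta_0$, has index $\nu_n=\nu_0+c\rho_n(\nu_0)$, and satisfies $\|\pr^n_{\theta_n}-\pr^n_{\theta_0}\|\le\ve$.
		If $\theta_0$ satisfies \eqref{regular}, then so does $\theta_n$, and $\rho_n(\nu_n)\asymp\rho_n(\nu_0)$.
		Hence no estimator satisfies part 1 with $o_p$ in place of $O_p$, even if $a$ is known.
	\end{enumerate}
\end{theorem}

\begin{proof}
	1. Let $\del\asymp\del_n$ be nonrandom, so that $TJ\asymp\del^{-2s}$ by \eqref{growth}. We first show that $e(\del,\del\wedge h)\to0$.
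	We have $n\del^\nu\gtrsim TJ\asymp\del^{-2s}\to\infty$. This also gives $\log(2/\del)\lesssim\log n=\log T+\log(1/h)$, whence
	\begin{equation*}
		\bar m:=m(\del\wedge h)\lesssim m(h)+\log T=o(T).
	\end{equation*}
	This suffices for $\nu\le1$. For $\nu>1$ we have $J\le\del^{\nu-1}\bar m$, and so
	\begin{equation*}
		\frac{\bar m}{T\del^{\nu-1}}\lesssim\frac{\bar m}{T}\,(T\bar m)^{\frac{\nu-1}{2s+\nu-1}}.
	\end{equation*}
	If $\nu-1\le1/\log T$, the last factor is bounded. Otherwise $\bar m\le\log T$, and the exponent is bounded away from $1$. In both cases the right side tends to $0$.

	Lemma \ref{lem_conc} now gives $\mu_n(k^\del)/\pi(k^\del)\cip1$, and Lemma \ref{lem_exp} gives
	\begin{equation*}
		\hat\nu(\del)-\nu=O_p\big((TJ)^{-1/2}+\del^s\big)=O_p(\rho_n(\nu)).
	\end{equation*}
	The map $\del\mapsto T\del^{2s}\mu_n(k^\del)$ is nondecreasing. By \eqref{growth}, for a large constant $A$ it is less than $1$ at $\del_n/A$ and greater than $1$ at $A\del_n$, with probability tending to one.
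	On this event $\hat\del$ is one of a bounded number of nonrandom values of order $\del_n$, and the claim follows.

	2. Take $\del:=\del_n(\nu_0)$, $\eta:=c\del^s$ and $\theta_n:=\theta_0[\eta,\del]$. Since $\eta^2TJ_{\nu_0}(\del)=c^2$, Lemma \ref{lem_info} gives the first assertion for small $c$.
	Condition \eqref{regular} carries over because $\nu_n\to\nu_0$, and because for $\nu_0=1$ it says that $\log(1/h)=o(T)$.

	Put $y:=\del$ if $\nu_0>1$, and $y:=\del\wedge h$ otherwise. A fixed proportion of $J_{\nu_0}(\del)$ comes from $x\ge y/2$.
	Moreover $\eta\log(2/y)\to0$. This is clear if $y=\del$. If $y=h<\del$, use $\eta\lesssim(h^{1-\nu_0}/T)^{1/2}$ for $\nu_0<1$, and $\eta\log(\del/h)\le c\{J_1(\del)/T\}^{1/2}$ for $\nu_0=1$.
	Hence $J_{\nu_n}(\del)\asymp J_{\nu_0}(\del)$, and \eqref{growth} gives $\rho_n(\nu_n)\asymp\rho_n(\nu_0)$.
\end{proof}

\begin{corollary}
	\label{cor_sep}
	Suppose that $\log n=O(\log T)$. Let $\nu_0$ be the index of an interior CIR model, and let $\ve>0$. There are $0<c<C$ such that, for large $n$:
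	\begin{enumerate}
		\item some test of $\nu<\nu_0$ against $\nu\ge\nu_0+C\rho_n(\nu_0)$ has both maximal error probabilities over $\Theta$ at most $\ve$;
		\item with $c$ in place of $C$, the two maximal error probabilities of every test sum to at least $1-\ve$.
	\end{enumerate}
	In particular, if $\liminf_nnh^{2s+1}>0$, the optimal separation rate at $\nu_0=1$ is $n^{-s/(2s+1)}$.
\end{corollary}

\begin{proof}
	A fixed proportion of $J_\nu(\del)$ comes from $x\ge(\del\wedge h)/2$, and $\log\{2/(\del_n\wedge h)\}\lesssim\log n$.
	Hence $\rho_n(\nu)\asymp\rho_n(\nu_0)$ if $|\nu-\nu_0|\le1/\log n$. Otherwise $\rho_n(\nu)=o(|\nu-\nu_0|)$.
	By Theorem \ref{thm_rate}(1) there is $A$ such that $|\nes-\nu|\le A\rho_n(\nu_0)+|\nu-\nu_0|/2$ with probability at least $1-\ve$, for all $\theta\in\Theta$ and large $n$.
	Rejecting when $\nes>\nu_0+A\rho_n(\nu_0)$ proves the first claim with $C=5A$.

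	For the second claim, apply Lemma \ref{lem_info} to a nearby CIR model with index $\nu_0-c\rho_n(\nu_0)$, taking $\eta=2c\rho_n(\nu_0)$ and $\del=\del_n(\nu_0)$.
\end{proof}


\section{Testing the Feller condition}
\label{sec_test}

From now on $nh^{2s+1}\to0$, and the bandwidth is
\begin{equation*}
	\del:=T^{-1/(2s)},\qquad\text{so that}\qquad\Lam=\log(\del/h)\to\infty.
\end{equation*}
Fix a level $\ve\in(0,1)$ and a sequence
\begin{equation*}
	\eta_n\asymp(T\Lam)^{-1/2}+T^{-1}.
\end{equation*}
We test the hypothesis $\nu<1$, that zero is attainable, against $\nu\ge1+\eta_n$. A rejection thus certifies the Feller condition.

In the branching model \eqref{branch}, the log-likelihood ratio of the parameter value $\eta$ to the value $0$ is
\begin{equation}
	\eta(z-Z_\Lam)-\frac{\eta^2}{2}\int_0^\Lam Z_vdv.
	\label{LRbranch}
\end{equation}
Let $F(\cdot\,;z,\Lam,\eta)$ be its distribution function under the value $0$.
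Let $\Pi(z,\Lam,\eta)$ be the power of the Neyman--Pearson test of level $\ve$ between the two values.

\subsection{Explicit test}

Let $\nec:=\hat\nu(\del)$ and $f(x):=(1-x/\del)_+^2$, and define
\begin{gather*}
	\hat\ka:=\frac{3}{4T}\sum_{j=1}^n\{f(X_{t_j})-f(X_{t_{j-1}})\}^2,\qquad
	\hat V:=\frac{\hat\ka\,T\del\,\hat D}{\mu_n(I_{[0,\del]})},\\
	\hh:=\hat V\big\{\eta_n(\nec-1)-\eta_n^2/2\big\}.
\end{gather*}
The statistic $\hh$ imitates \eqref{LRbranch}.

Indices far from $1$ are handled by a pilot estimator $\tilde\nu_n$, namely $\nes$ computed from every $\lceil1/(Th)\rceil$-th observation.
The step of this subsample is at least $1/T$. Theorem \ref{thm_rate} therefore gives $\tilde\nu_n-\nu=o_p(d_n)$ along every sequence in $\Theta$, where $d_n:=(\log T)^{-2}$. The test is
\begin{equation}
	\varphi_n:=
	\begin{cases}
		I\{\tilde\nu_n>1\}, & |\tilde\nu_n-1|>d_n,\\
		I\big\{F(\hh;\hat\ka T,\Lam,\eta_n)>1-\ve\big\}, & |\tilde\nu_n-1|\le d_n.
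	\end{cases}
	\label{test}
\end{equation}
It depends on $s$ but not on $K$.

\subsection{Asymptotics at the threshold}
\label{sec_threshold}

In this subsection $\theta_n\in\Theta$ is a sequence with $|\nu-1|\le2d_n$. We assume that $\Lam/(\ka T)\to L\in[0,\infty]$, and put
\begin{equation*}
	r:=(\ka T\Lam)^{-1/2}\quad\text{if }L=0,\qquad r:=(\ka T)^{-1}\quad\text{if }L>0.
\end{equation*}
We also assume that
\begin{equation*}
	\eta_n/r\to c\in(0,\infty),\qquad(\nu-1)/r\to u\in[-\infty,\infty].
\end{equation*}
All three limits can be arranged by passing to a subsequence.

Write $\gam:=a(0)$. We have $\del^{\nu-1}\to1$, $J_*\to1$, $e(\del,\del)\to0$ and $r\sqrt T\to0$.
Uniformly on $(0,\del]$, $a\sim\gam$ and $a\pi\sim4\ka x^{\nu-1}$. Further,
\begin{equation}
	J=\del^{\nu-1}\int_0^\infty\frac{e^{-(\nu-1)v}}{1+e^{v-\Lam}}dv\gtrsim\Lam\wedge\frac{1}{|\nu-1|}\to\infty.
	\label{Jformula}
\end{equation}
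If $L=0$ or $|u|=\infty$, then \eqref{regular} holds, and Lemma \ref{lem_conc}(2) gives
\begin{equation}
	\frac{\gam\,\mu_n(k)}{4\ka J}\cip1,\qquad\frac{\gam\,\bmu(k)}{4\ka J}\cip1.
	\label{LLN}
\end{equation}

For finite $u$, the limit variables are as follows. If $L=0$, then $S_u$ has the law $N(u,1)$ and $V_u:=1$.
If $L>0$, let $\zeta$ solve \eqref{branch} on $[0,\infty)$ with $(z,\eta)=(1,u)$, and put
\begin{equation*}
	S_u:=1-\zeta_L,\qquad V_u:=\int_0^L\zeta_vdv.
\end{equation*}
For $L=\infty$ we only consider $u\ge0$; then $\zeta$ dies out and $\zeta_\infty=0$. In all cases let
\begin{equation*}
	H_u:=cS_u-c^2V_u/2.
\end{equation*}
The law of $H_u$ is stochastically increasing in $u$; for $L>0$ this is the comparison theorem.

We first study functionals of the continuous path. Let $\chi$ be one of the two window functions
\begin{equation}
	xk(x)=(1-x/\del)_+\frac{x}{x+h},\qquad\psi(x/\del)\{1-\psi(x/h)\}.
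	\label{windows}
\end{equation}
The first belongs to the test and the second to the lower bound. Define
\begin{equation*}
	M_n:=\frac12\int_0^T\chi(X_t)\sqrt{\frac{a(X_t)}{X_t}}\,dw_t,\qquad
	W_{n,i}:=\frac14\int_0^T\chi(X_t)^i\,\frac{a(X_t)}{X_t}\,dt,\quad i=1,2.
\end{equation*}
Note that $W_{n,2}$ is the quadratic variation of $M_n$.

\begin{lemma}
	\label{lem_RK}
	Let $u$ be finite, with $u\ge0$ if $L=\infty$. Then
	\begin{equation*}
		(rM_n,\ r^2W_{n,1},\ r^2W_{n,2})\cil(S_u-uV_u,\ V_u,\ V_u).
	\end{equation*}
\end{lemma}

\begin{proof}
	Let $L=0$. Then $(\nu-1)\Lam\to0$, so $J\sim\Lam$ and $h^{\nu-1}\to1$.
	Both windows are $O(x/h)$ on $[0,h]$ and $1+O(x/\del+h/x)$ on $[h,\del]$. Hence $\pi(|\chi^i/x-k|)\lesssim1$.
	Now \eqref{LLN} gives $r^2W_{n,i}\cip1$, and the central limit theorem for continuous martingales gives $rM_n\cil N(0,1)$.

	\medskip
	Let $L>0$. Denote by $l_t(x)$ the occupation density of $X$ on $[0,t]$, which is continuous in $t$ and $x>0$. Set
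	\begin{equation*}
		\zeta^t_v:=\frac r4(a\,l_t)(\del e^{-v/r}),\qquad
		u_n(v):=\frac1r\left(\frac{2b}{a}-1\right)(\del e^{-v/r}),\qquad v\ge0.
	\end{equation*}
	Then
	\begin{equation}
		\int_0^\infty\left|u_n(v)-\frac{\nu-1}{r}\right|dv=\int_0^\del\left|\frac{2b(x)}{a(x)}-\nu\right|\frac{dx}{x}\to0.
		\label{un}
	\end{equation}
	Apply Lemma \ref{lem_var} to $y^{-1}I_{[\del-y,\del]}$ and let $y\downarrow0$. By Fatou's lemma,
	\begin{equation*}
		\E\{l_T(\del)/T-\pi(\del)\}^2\lesssim T^{-1}\log T,
	\end{equation*}
	so $\zeta^T_0\cip1$.
	Let $\tau_\pm$ be the first time $t$ at which $\zeta_0^t$ exceeds $1\pm y_n$. If $y_n\downarrow0$ slowly enough, then $\tau_-\le T\le\tau_+$ with probability tending to one.
	The event $\{X_0\wedge X_T\ge\del\}$ also has probability tending to one.

	Recall the second Ray--Knight theorem \cite[Theorem XI.2.3]{RevYor99}. If a Brownian motion is stopped when its local time at the starting point exceeds a given value, then its local times below that point form a squared Bessel process of dimension zero.
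	In natural scale, $X$ is a time-changed Brownian motion whose local time at the image of $x$ is $xa(x)l_t(x)/\lam(x)$.
	A reflection at the lower end does not change the law of the local times above it.
	Hence, given $X_0\ge\del$, the process $xa\,l_{\tau_\pm}/\lam$ is a squared Bessel process of dimension zero in the variable $\int_x^\del dy/\lam(y)$.
	Since $x\lam'/\lam=2b/a$, It\^o's formula shows that $\zeta^{\tau_\pm}$ solves
	\begin{equation*}
		d\zeta_v=-u_n(v)\zeta_vdv+\sqrt{\zeta_v}\,dB_v,\qquad\zeta_0=1\pm y_n.
	\end{equation*}

	The solution has the law of $e^{-\Upsilon_n(v)}\zeta^*(\int_0^ve^{\Upsilon_n})$, where $\Upsilon_n(v):=\int_0^vu_n$ and $\zeta^*$ is the driftless solution.
	By \eqref{un}, $\Upsilon_n(v)\to uv$ locally uniformly. So both $\zeta^{\tau_\pm}$ converge in law to $\zeta$ for the locally uniform topology.
	The two processes are ordered and have the same limit law, so their difference tends to zero in probability. As $\zeta^T$ lies between them, $\zeta^T\cil\zeta$.
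	If $u\ge0$, the same representation shows that the extinction times of $\zeta^{\tau_+}$, and hence the supports of $\zeta^T$, are bounded in probability.

	Put $\tilde\chi(v):=\chi(\del e^{-v/r})$. The occupation formula gives
	\begin{equation*}
		r^2W_{n,i}=\int_0^\infty\zeta^T_v\,\tilde\chi(v)^idv.
	\end{equation*}
	A primitive $\Xi$ of $\chi/(2x)$ is constant on $[\del,\infty)$ and satisfies $\mca\Xi=(a/4)\{\chi'+(2b/a-1)\chi/x\}$.
	On $\{X_0\wedge X_T\ge\del\}$, It\^o's formula therefore gives
	\begin{equation*}
		rM_n=-r\int_0^T\mca\Xi(X_t)dt=\int_0^\infty\zeta^T_v\,d\tilde\chi(v)-\int_0^\infty u_n(v)\zeta^T_v\,\tilde\chi(v)dv.
	\end{equation*}
	Now $\tilde\chi\to I_{(0,L)}$ boundedly and almost everywhere. By the product form \eqref{windows}, $d\tilde\chi$ is the difference of two measures of mass at most $1$, which converge to the unit masses at $0$ and at $L$.

	If $L=\infty$, the supports of $\zeta^T$ are bounded in probability, so the tails of the integrals cause no problem.
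	If $L<\infty$, the range $v>L+1$ is negligible in mean. Indeed, $\E l_T=T\pi$ gives $\E\zeta_v^T\lesssim e^{(|u|+1)v}$, while on this range $\tilde\chi+|\tilde\chi'|+|u_n|\tilde\chi\lesssim r^{-1}e^{\Lam-v/r}$.
	In both cases the claim follows from \eqref{un} and the extended continuous mapping theorem.
\end{proof}

We now pass to the discrete observations.

\begin{lemma}
	\label{lem_stat}
	We have $\hat\ka/\ka\cip1$, and the following statements hold.
	\begin{enumerate}
		\item If $u$ is finite, and if $L<\infty$ or $\nu\ge1$ for all $n$, then
		\begin{equation*}
			\big(r\hat V(\nec-1),\ r^2\hat V\big)\cil(S_u,V_u),\qquad\text{hence}\qquad\hh\cil H_u.
		\end{equation*}
		\item If $u$ is finite, $L=\infty$, and $\nu<1$ for all $n$, then $\limsup_n\pr(\hh\ge y)\le\pr(H_0\ge y)$ for every $y$.
		\item If $u=\pm\infty$, then $(\nec-1)/(\nu-1)\cip1$. Moreover $\hh\cip u$, except when $u=+\infty$ and $L>0$, in which case $\hh\cip c$.
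	\end{enumerate}
\end{lemma}

\begin{proof}
	Write $f(X_t)=f(X_0)+\int_0^t\mca f(X_{t'})dt'+N_t$ with a martingale $N$. Both $|\mca f|$ and $xaf'^2$ are $\lesssim\del^{-1}I_{[0,\del]}$.
	The sum of the squared increments of the drift part has mean at most $Th\,\pi((\mca f)^2)\lesssim Th/\del=o(T)$.
	By Burkholder's inequality, the sum of the squared increments of $N$ differs from $\langle N\rangle_T$ by a term with second moment $\lesssim Th\,\pi((xaf'^2)^2)\lesssim Th/\del$.
	By Lemma \ref{lem_conc}(1),
	\begin{equation*}
		\frac{\langle N\rangle_T}{T}=\pi(xaf'^2)+o_p(1)=16\ka\int_0^1y(1-y)^2dy+o_p(1)=\frac{4\ka}{3}+o_p(1).
	\end{equation*}
	Hence $\hat\ka/\ka\cip1$. The same lemma gives $\mu_n(I_{[0,\del]})/\del=4\ka/\gam+o_p(1)$.
	The integral in \eqref{score} is $\lesssim\del^{s+\nu-1}\sim T^{-1/2}$, so Lemma \ref{lem_exp} yields
	\begin{equation}
		\begin{gathered}
			\hat V=\{1+o_p(1)\}\frac{\gam T}{4}\hat D,\qquad\hat D=\mu_n(k)+O_p(1),\\
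			\hat D(\nec-\nu)=-\mu_n(g_0)+O_p(T^{-1/2})=-\mu_n(\tilde g_0)+O_p(T^{-1/2}).
		\end{gathered}
		\label{reduction}
	\end{equation}
	In the rest of the proof, $\chi=xk$.

	\medskip
	1. Here $h^{\nu-1}\lesssim1$, so $\pi(k^2+\tilde g_0^2)/n\lesssim h^{\nu-2}/n\lesssim1/T$.
	By Lemma \ref{lem_var} we may replace $\mu_n(k)$ and $\mu_n(\tilde g_0)$ in \eqref{reduction} by $\bmu(k)$ and $\bmu(\tilde g_0)$. In particular, $r^2\hat V=r^2W_{n,1}+o_p(1)$.

	Further, $\tilde g_0=\mca\Xi_0$, where $\Xi_0'=xk\pi_0/\lam$ is absolutely continuous on $[0,\infty)$ and vanishes beyond $\del$. On $\{X_0\wedge X_T\ge\del\}$, It\^o's formula gives
	\begin{equation*}
		-\frac{\gam T}{4}\bmu(\tilde g_0)=\frac12\int_0^T\Big(\frac{\gam\pi_0}{a\pi}\chi\Big)(X_t)\sqrt{\frac{a(X_t)}{X_t}}\,dw_t.
	\end{equation*}
	We have $\gam\pi_0/(a\pi)\to1$ uniformly on $(0,\del]$, and $r^2W_{n,2}=O_p(1)$. So the right side is $M_n+o_p(1/r)$, and $r\hat V(\nec-\nu)=rM_n+o_p(1)$. Now apply Lemma \ref{lem_RK}.

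	\medskip
	2. We have $g_0=\chi'+(\nu-1)k+\chi Q'$ and $\chi'\ge-\del^{-1}I_{[0,\del]}$. By \eqref{reduction},
	\begin{equation*}
		\hat D(\nec-1)=-\mu_n(\chi')+o_p(1)\le\del^{-1}\mu_n(I_{[0,\del]})+o_p(1),
	\end{equation*}
	so that $r\hat V(\nec-1)\le1+o_p(1)$.

	Fix $A>0$, and let $k_A$ be $k$ with $h$ replaced by $h_A:=\del e^{-A/r}$. For large $n$ we have $h_A\ge h$, hence $k\ge k_A$ and $\pi(k_A^2)/n\lesssim1/T$.
	Lemma \ref{lem_var}, and Lemma \ref{lem_RK} with $h_A$ in place of $h$, give $r^2\gam T\mu_n(k_A)/4\cil\int_0^A\zeta_vdv$. Consequently,
	\begin{equation*}
		\limsup_n\pr(\hh\ge y)\le\pr\left(c-\frac{c^2}{2}\int_0^A\zeta_vdv\ge y\right).
	\end{equation*}
	Since $u\le0$, the right side does not decrease when $u$ is replaced by $0$. Make this replacement and let $A\to\infty$.

	\medskip
	3. By \eqref{score}, \eqref{LLN} and \eqref{reduction}, $\hat V/(\ka TJ)\cip1$ and $\nec-\nu=O_p((TJ)^{-1/2})$.
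	By \eqref{Jformula},
	\begin{equation*}
		TJ(\nu-1)^2\gtrsim\min\{T\Lam(\nu-1)^2,\ T|\nu-1|\}\to\infty.
	\end{equation*}
	This proves the first claim, and shows that $\hh=\{1+o_p(1)\}\ka T\eta_n(\nu-1)J$.
	If $L=0$, then $T\eta_n|\nu-1|J\gtrsim\min\{T\Lam\eta_n|\nu-1|,\ T\eta_n\}\to\infty$.
	If $L>0$, then $\ka T\eta_n\to c$ and $|\nu-1|\Lam\to\infty$. By \eqref{Jformula}, $(\nu-1)J$ then tends to $1$ if $u=+\infty$, and to $-\infty$ if $u=-\infty$.
\end{proof}

\subsection{Exact minimax power}

\begin{theorem}
	\label{thm_test}
	Suppose that $T\to\infty$, $nh^{2s+1}\to0$ and $\eta_n\asymp(T\Lam)^{-1/2}+T^{-1}$.
	\begin{enumerate}
		\item The test \eqref{test} has asymptotic level $\ve$:
		\begin{equation*}
			\limsup_n\sup_{\theta\in\Theta:\,\nu\le1}\E_\theta\varphi_n\le\ve.
		\end{equation*}
		\item Its power satisfies
		\begin{equation*}
			\liminf_n\inf_{\theta\in\Theta:\,\nu\ge1+\eta_n}\big\{\E_\theta\varphi_n-\Pi(\ka(\theta)T,\Lam,\eta_n)\big\}\ge0.
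		\end{equation*}
		\item Let $\varphi'_n$ be any tests with $\limsup_n\sup_{\theta\in\Theta:\,\nu<1}\E_\theta\varphi'_n\le\ve$.
		Let $\theta_n$ be CIR models with index $1+\eta_n$ whose parameters converge to those of an interior CIR model. Then
		\begin{equation*}
			\limsup_n\big\{\E_{\theta_n}\varphi'_n-\Pi(\ka(\theta_n)T,\Lam,\eta_n)\big\}\le0.
		\end{equation*}
	\end{enumerate}
\end{theorem}

\begin{proof}
	It suffices to argue along subsequences of an arbitrary sequence $\theta_n\in\Theta$.
	Since $\tilde\nu_n-\nu=o_p(d_n)$, the probability that the first line of \eqref{test} applies and gives the wrong decision tends to zero.
	If $|\nu-1|>2d_n$, that line applies with probability tending to one.
	We may therefore work in the setting of Section \ref{sec_threshold}, and replace $\varphi_n$ by the indicator in the second line.

	\medskip\noindent
	\textit{The limit of the branching model.}
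	Let $z\sim\ka T$ and $\eta=\eta_n$. Under the parameter values $0$ and $\eta_n$, the statistic \eqref{LRbranch} converges in law to $H_0$ and $H_c$, respectively.
	For $L>0$ this follows by rescaling $Z$ to $Z_{zv}/z$. For $L=0$ we have $\sup_{v\le\Lam}|Z_v/z-1|\cip0$, and the martingale central limit theorem applies.
	The law of $H_c$ has density $e^y$ with respect to that of $H_0$. For $L>0$ this is Girsanov's theorem, applied up to the finite extinction time if $L=\infty$.

	The distribution function $F_0$ of $H_0$ is continuous. This is clear for $L=0$.
	For $L>0$, the positive variable $c-H_0$ is infinitely divisible by the branching property. Its Laplace exponent at $p\ge1$ is $\phi(L)$, where
	\begin{equation*}
		\phi'=(pc^2-\phi^2)/2,\qquad\phi(0)=pc.
	\end{equation*}
	Thus $c\sqrt p\le\phi(L)\le c\sqrt p+2/L$. The L\'evy measure is therefore infinite, and an infinitely divisible law with infinite L\'evy measure has no atoms \cite[Theorem 27.4]{Sat99}.

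	Since $\hat\ka/\ka\cip1$, we conclude that $\sup_y|F(y;\hat\ka T,\Lam,\eta_n)-F_0(y)|\cip0$.
	Choosing $y_\ve$ with $F_0(y_\ve)=1-\ve$, we also get
	\begin{equation}
		\Pi(\ka T,\Lam,\eta_n)\to\Pi_\infty:=\pr\{F_0(H_c)>1-\ve\}=\ve e^{y_\ve}+1-\E\big(e^{H_0}\wedge e^{y_\ve}\big).
		\label{Pilimit}
	\end{equation}

	\medskip\noindent
	\textit{Parts 1 and 2.}
	Suppose that $\nu\le1$, so that $u\le0$. By Lemma \ref{lem_stat} and the stochastic monotonicity of $H_u$, we have $\limsup_n\pr(\hh\ge y)\le\pr(H_0\ge y)$ for every $y$.
	The upper limit of the rejection probability is therefore at most $\pr\{F_0(H_0)\ge1-\ve\}=\ve$.

	Suppose that $\nu\ge1+\eta_n$, so that $u\ge c$. If $u$ is finite, the lower limit of the rejection probability is at least $\pr\{F_0(H_u)>1-\ve\}\ge\Pi_\infty$.
	If $u=\infty$, the rejection probability tends to $1$ by Lemma \ref{lem_stat}(3), because $F_0(c)=1$ when $L>0$.

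	\medskip\noindent
	\textit{Part 3.}
	Put $\eta':=(1+1/n)\eta_n$, and consider the two models
	\begin{equation*}
		\theta_n^0:=\theta_n[-\eta',\del],\qquad\theta_n^1:=\theta_n[-\eta',h].
	\end{equation*}
	Both have index $1-\eta_n/n<1$. Since $\eta_n=o(\del^s)$, the first belongs to $\Theta$ for large $n$, so $\limsup_n\E_{\theta_n^0}\varphi_n'\le\ve$.
	By \eqref{pitilde}, $\ka(\theta_n^0)/\ka(\theta_n)\to1$.
	The second cannot be distinguished from $\theta_n$. Indeed, $\eta'^2TJ_{1+\eta_n}(h)\lesssim\eta_n^2T\to0$, so Lemma \ref{lem_info} gives
	\begin{equation}
		\big\|\pr^n_{\theta^1_n}-\pr^n_{\theta_n}\big\|\to0.
		\label{invisible}
	\end{equation}

	The drift of $\theta_n^1$ exceeds that of $\theta_n^0$ by $\gam\eta'\chi/2$, where $\chi$ is the second window in \eqref{windows}.
	This window vanishes near zero, so Girsanov's theorem applies. The ratio of the two initial densities tends to $1$ in probability by \eqref{pitilde}.
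	Under $\pr_{\theta_n^0}$, the log-likelihood ratio of the continuous paths on $[0,T]$ is thus
	\begin{equation*}
		\mathbb L_n=\eta'M_n-\frac{\eta'^2}{2}W_{n,2}+o_p(1),
	\end{equation*}
	and $\mathbb L_n\cil H_0$ by Lemma \ref{lem_RK} with $u=0$. For any test,
	\begin{align*}
		\E_{\theta_n^1}\varphi'_n
		&\le e^{y_\ve}\E_{\theta_n^0}\varphi'_n+\E_{\theta_n^0}\big(e^{\mathbb L_n}-e^{y_\ve}\big)_+\\
		&=e^{y_\ve}\E_{\theta_n^0}\varphi'_n+1-\E_{\theta_n^0}\big(e^{\mathbb L_n}\wedge e^{y_\ve}\big).
	\end{align*}
	The upper limit of the right side is at most $\Pi_\infty$ by \eqref{Pilimit}. Together with \eqref{invisible}, this proves part 3.
\end{proof}

Let $\Phi$ be the standard normal distribution function, and $z_\ve:=\Phi^{-1}(1-\ve)$.

\begin{corollary}
	\label{cor_explicit}
	Assume the conditions of Theorem \ref{thm_test}, and let $\Theta$ contain an interior CIR model with index $1$.
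	\begin{enumerate}
		\item Suppose that $\log(1/h)=o(T)$. Then
		\begin{equation}
			\Pi(\ka T,\Lam,\eta_n)=\Phi\big(\eta_n\sqrt{\ka T\Lam}-z_\ve\big)+o(1),
			\label{powerG}
		\end{equation}
		and $\sqrt{\hat\ka T\Lam}\,(\nec-\nu)\cil N(0,1)$ whenever $\nu-1=O(\eta_n)$.
		Theorem \ref{thm_test} remains true if the second line of \eqref{test} is replaced by $I\{\sqrt{\hat\ka T\Lam}\,(\nec-1)>z_\ve\}$, which does not involve $\eta_n$.
		The mirror image of this test is optimal in the same sense, with the same power, for testing $\nu\ge1$ against $\nu\le1-\eta_n$.

		\item Suppose that $\log(1/h)/T\to\infty$. Then, with $c_n:=\ka T\eta_n$,
		\begin{equation}
			\Pi(\ka T,\Lam,\eta_n)=\Phi\Big(\frac{c_n}{z_{\ve/2}}-z_{\ve/2}\Big)+e^{2c_n}\Phi\Big(-\frac{c_n}{z_{\ve/2}}-z_{\ve/2}\Big)+o(1).
			\label{powerIG}
		\end{equation}

		\item Suppose that $\log(1/h)\gtrsim T$. Some estimator of $\nu$ has error $O_p(1/T)$ along all sequences in $\Theta$ with $\nu=1+O(1/T)$, and no estimator has error $o_p(1/T)$ along all of them.
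	\end{enumerate}
\end{corollary}

\begin{proof}
	1. Here $L=0$, and $H_u$ has the law $N(cu-c^2/2,c^2)$. This gives \eqref{powerG}.
	By Lemma \ref{lem_stat}, $\sqrt{\hat\ka T\Lam}\,(\nec-1)$ converges in law to $N(u,1)$ for finite $u$, and in probability to $u$ otherwise.
	This yields the central limit theorem, and the level and power of both tests.

	For the optimality of the mirror test, let $\theta_n$ be CIR models with index $1-\eta_n$. Repeat the proof of Theorem \ref{thm_test}(3) with $\eta'=-\eta_n$.
	Then $\theta_n^0$ has index $1$, and \eqref{invisible} holds because $h^{-\eta_n}\to1$. The limit law of $\mathbb L_n$ is again $N(-c^2/2,c^2)$.

	2. Here $L=\infty$ and $H_u=c-c^2V_u/2$. By a time change, $V_u$ has the law of the first zero of $t\mapsto1-ut+B_t$. Hence
	\begin{equation*}
		\pr(V_u\le t)=\Phi\Big(\frac{ut-1}{\sqrt t}\Big)+e^{2u}\Phi\Big(\frac{-ut-1}{\sqrt t}\Big).
	\end{equation*}
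	For $u=0$ this equals $\ve$ at $t=z_{\ve/2}^{-2}$. Taking this $t$ and $u=c$ gives \eqref{powerIG}.

	3. Thin the data to a step of order $h\vee e^{-T}$. Then $0<L<\infty$, and Lemma \ref{lem_stat}(1) gives $\ka T(\nec-1)\cil S_u/V_u$ along subsequences.
	Conversely, let $\eta_n=1/T$. An estimator with error $o_p(1/T)$ would separate the models $\theta_n^0$ and $\theta_n$ in the proof of Theorem \ref{thm_test}(3), with both error probabilities tending to zero.
	This is impossible, since the laws of $H_0$ and $H_c$ are equivalent and so $\Pi_\infty<1$.
\end{proof}

Some comments on the scope of the results are in order.

\begin{remark}
	\begin{enumerate}
		\item We have $\Lam=\log(1/h)-(2s)^{-1}\log T$. The second term is the cost of not knowing the coefficients. It depends on the smoothness $s$, but not on the radius $K$.
		For example, if $h=n^{-1/2}$ and the coefficients are Lipschitz, the information $\ka T\Lam$ is exactly one half of $\ka T\log(1/h)$.

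		\item The bound in Theorem \ref{thm_test}(3) holds at CIR alternatives. A test that is valid for $s$-H\"older coefficients thus pays this cost even when the data do come from the CIR model.
		It cannot gain power by adapting to greater smoothness of that kind.

		\item When $a$ is known, Theorem \ref{thm_rate} gives the minimax rate for the drift $b(0)=a(0)\nu/2$ at the boundary.
		For $\nu>1$ and dense sampling, this is the rate of pointwise estimation in dimension $\nu-1$. It is faster than the usual one-dimensional rate $T^{-s/(2s+1)}$ exactly when $\nu<2$.

		\item Stronger assumptions on $\nu$ are harder to verify. By Corollary \ref{cor_sep}, when $\log n=O(\log T)$ the condition $\nu>5$ of \cite{CHM24} can be certified nonparametrically only with a margin of order $T^{-s/(2s+4)}+n^{-s/(2s+5)}$.

		\item The smoothness $s$ is assumed known throughout. When $nh^{2s+1}$ does not tend to zero, and at thresholds other than $\nu=1$, we have determined rates but not sharp constants.
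	\end{enumerate}
\end{remark}


\section{Numerical illustration}
\label{sec_num}

We evaluate the limit formulas for $T=500$ and $\ka=1/2$, which corresponds to the CIR model with $\beta=1$.
At level $\ve=0.05$, formula \eqref{powerG} gives power $0.8$ at the margin $\eta=2.49/\sqrt{\ka T\Lam}$. Table \ref{table1} lists this margin.
The entries are values of an asymptotic formula, not simulation results. Since $\Lam$ grows only logarithmically, they are a rough guide to finite samples.

\begin{table}[h]
	\centering
	\caption{Margin $\nu-1$ at which \eqref{powerG} equals $0.8$, for $\ve=0.05$, $T=500$ and $\ka=1/2$.}
	\label{table1}
	\medskip
	\begin{tabular}{ccccc}
		\hline
		& $h=10^{-2}$ & $h=10^{-3}$ & $h=10^{-4}$ & $h=10^{-5}$\\
		\hline
		$s=1$ & 0.128 & 0.081 & 0.064 & 0.054\\
		$s=2$ & 0.090 & 0.068 & 0.057 & 0.050\\
		$s=4$ & 0.080 & 0.064 & 0.054 & 0.048\\
		\hline
	\end{tabular}
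\end{table}

Finer sampling reduces both the margin and the effect of the smoothness, but the gain is slow and limited.
Formula \eqref{powerIG} reaches $0.8$ at $c_n\approx5.04$, so for this horizon the limiting margin under arbitrarily fine sampling is about $0.020$.


\end{document}
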